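\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Imop}{Im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\overline{\Sigma}}
\newcommand{\bP}{\overline{\Pi}}
\newcommand{\Sstar}{\mathcal{S}_\star}
\newcommand{\Pstar}{\Pi_\star}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ok}{\mathcal{O}_{p\times k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{\mathrm F}}
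\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\APCA}[1]{\ensuremath{\text{\normalfont\ttfamily AnchorPCA}_{#1}}}

\title{Anchor PCA Recovery by a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchor PCA reduces the dimension of multi-domain data while rewarding agreement
with the principal subspace of each domain. Its recovery theorem, due to Seiter,
Fries, von K\"ugelgen and Peters, makes three assertions about the intersection of
these subspaces: the hard-constrained solution contains it, the leading
directions of the penalized solution converge to it, and their span is eventually
unique. We derive all three from one comparison, in which part of an optimal
subspace is exchanged for the intersection. The argument needs the spectral
theorem, a dimension count and the Cauchy--Schwarz inequality. It uses no
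perturbation theorem and gives the optimal rate of convergence. One further
scalar identity yields the extended theorem on individual directions.
\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component analysis (PCA) summarizes a distribution by its directions of
largest variance. When the data come from several domains, each domain has its own
such directions, and those common to all domains are of particular interest. PCA
on the pooled data can miss them. Anchor PCA, introduced by Seiter et
al.~\cite{seiter}, therefore penalizes disagreement with the domain-wise principal
subspaces, with a weight $\lambda\in[0,\infty]$.

The main recovery result \cite[Thm.~3.1]{seiter} says that the penalty finds the
common subspace $\Sstar$, exactly at $\lambda=\infty$ and in the limit as
$\lambda\to\infty$. Its proof uses a different tool for each assertion: the
equality case of Ky Fan's principle~\cite{fan} for containment, Weyl's inequality
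for uniqueness, and the Davis--Kahan theorem~\cite{dk,yws} for convergence. The
extension to individual directions \cite[Thm.~C.8]{seiter} takes four more steps,
built on a block elimination.

We prove the theorem from one observation. An optimal subspace always has a part
$\cV$ that can be exchanged for $\Sstar$ without disturbing the rest. If $\cV$ is at
distance $\delta$ from $\Sstar$, the exchange saves a penalty of order
$\lambda\delta^2$ and loses variance of order at most $\delta$. Optimality thus
forces $\delta=O(1/\lambda)$, and $\delta=0$ at $\lambda=\infty$. The bound holds
for every optimizer, so it also excludes ties. Weighing a quadratic term against a
linear one in this way is the idea of the variational $\sin\Theta$ theorem of Vu
and Lei~\cite{vulei}; Appx.~\ref{app:related} explains what we take from this and
other work.

After fixing notation, we illustrate the comparison in \S\ref{sec:example}.
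\S\ref{sec:defs} recalls the method, and \S\ref{sec:recovery} states the recovery
theorem. For completeness, \S\ref{sec:robust} covers the minimax guarantee
of~\cite{seiter}. Appx.~\ref{app:details} sharpens the constants and may be
skipped. The proofs are in Appx.~\ref{app:proofs}.

\subsection{Setting and notation}

Fix $1\le k<p$ and positive semidefinite covariance matrices
$\Sigma_1,\dots,\Sigma_E\in\R^{p\times p}$. For each domain $e$, let $\Pi_k^{(e)}$
project onto a top-$k$ eigenspace of $\Sigma_e$; if there are several, fix any one.
All projectors are orthogonal. Put
\[
\bS:=\frac1E\sum_{e=1}^E\Sigma_e,\qquad
\bP:=\frac1E\sum_{e=1}^E\Pi_k^{(e)},\qquad
M_\lambda:=\bS+2E\lambda\bP .
\]
We write $\Ok$ for the $p\times k$ matrices with orthonormal columns,
$\Pi_W:=WW^\top$ for $W\in\Ok$, and $\Pi_{\cU}$ for the projector onto a subspace
$\cU$. The symbol $\oplus$ denotes an orthogonal sum. For projectors $P,Q$ of equal
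rank, expanding the square gives
\begin{equation}\label{eq:dist}
\fnorm{P-Q}^2=2\Tr\bigl((I-Q)P\bigr).
\end{equation}

\subsection{Motivating example}\label{sec:example}

Let $c_1,c_2,c_3$ be the standard basis of $\R^3$, and take $E=k=2$ with
\[
\Sigma_1=\begin{pmatrix}1&1&0\\1&2&0\\0&0&0\end{pmatrix},\qquad
\Sigma_2=\begin{pmatrix}1&0&0\\0&0&0\\0&0&2\end{pmatrix}.
\]
The two principal planes meet in $\spn(c_1)$. Tilting $c_1$ to
$v=\cos\varphi\,c_1+\sin\varphi\,c_2$ gives
\[
v^\top M_\lambda v-c_1^\top M_\lambda c_1
=\underbrace{\sin\varphi\cos\varphi}_{\text{variance gained}}
-\underbrace{2\lambda\sin^2\varphi}_{\text{penalty paid}}.
\]
Hence $v$ can compete with $c_1$ only if $|\sin\varphi|\le1/(2\lambda)$. The leading
eigenvector of $M_\lambda$ is the tilt with $\tan2\varphi=1/(2\lambda)$, so this
crude comparison already finds the true order $1/\lambda$.

\section{Anchor PCA as a choice of subspace}\label{sec:defs}

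\subsection{The invariant subspace and the two methods}

\begin{definition}[Seiter et al.~\cite{seiter}]\label{def:apca}
The \emph{maximal invariant subspace} is $\Sstar:=\bigcap_e\Imop(\Pi_k^{(e)})$. Its
dimension is $m\le k$ and its projector is $\Pstar$. For $W\in\Ok$, let
$J(W):=\sum_e\fnorm{\Pi_W-\Pi_k^{(e)}}^2$. Then $W$ solves \APCA{\lambda}, with
$0\le\lambda<\infty$, if it maximizes $\Tr(W^\top\bS W)-\lambda J(W)$. It solves
\APCA{\infty} if it maximizes $\Tr(W^\top\bS W)$ among the minimizers of $J$.
\end{definition}

Let $D:=I-\bP$. Since $x^\top Dx=\frac1E\sum_e\|x-\Pi_k^{(e)}x\|_2^2$, the matrix $D$
is positive semidefinite with kernel $\Sstar$. As $m<p$, it has a smallest positive
eigenvalue $\gamma$, and
\begin{equation}\label{eq:gap}
D\Pstar=0,\qquad D\succeq\gamma(I-\Pstar).
\end{equation}

\subsection{A common loss}

By \eqref{eq:dist}, the penalty and the \APCA{\lambda} objective are
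\begin{equation}\label{eq:penalty}
J(W)=2E\Tr(D\Pi_W),\qquad
\Tr(W^\top\bS W)-\lambda J(W)=\Tr(M_\lambda\Pi_W)-2E\lambda k .
\end{equation}
This suggests one loss for both methods and for all dimensions.

\begin{definition}[$\eps$-optimal subspace]
For $\eps\ge0$, let $L_\eps(\cU):=\Tr\bigl((D-\eps\bS)\Pi_{\cU}\bigr)$. A subspace is
\emph{$\eps$-optimal} if it minimizes $L_\eps$ among the subspaces of its own
dimension.
\end{definition}

By \eqref{eq:penalty}, every \APCA{\infty} solution spans a $0$-optimal subspace. A
finite penalty $\lambda>0$ corresponds to $\eps=1/(2E\lambda)$, for which
$D-\eps\bS=I-\eps M_\lambda$.

\subsection{Ordered bases}\label{sec:bases}

For $0<\lambda<\infty$, let $w_1^\lambda,\dots,w_p^\lambda$ be any orthonormal
eigenbasis of $M_\lambda$ with eigenvalues
$\theta_1^\lambda\ge\dots\ge\theta_p^\lambda$. The ordered \APCA{\lambda} solutions
of~\cite{seiter} consist of the first $k$ vectors of such a basis. Let
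$\Pi_m^\lambda$ project onto $\spn(w_1^\lambda,\dots,w_m^\lambda)$.

We call an \APCA{\infty} solution $W$ \emph{ordered} if $W^\top\bP W$ is diagonal
with nonincreasing diagonal entries, and the same holds for each principal
submatrix of $W^\top\bS W$ indexed by a block of equal diagonal entries of
$W^\top\bP W$. The bases prescribed in \cite[\S2.4]{seiter} have this property.

\section{Recovery guarantees}\label{sec:recovery}

The following is \cite[Thm.~3.1]{seiter}, with a rate and a threshold added to the
statement.

\begin{theorem}[Recovery of the invariant subspace]\label{thm:main}
Let $\kappa:=\fnorm{\bS}/(E\gamma)$.
\begin{enumerate}
\item[(i)] Every \APCA{\infty} solution $W$ satisfies $\Sstar\subseteq\Imop(W)$, that
is, $\Pi_W\Pstar=\Pstar$.
\item[(ii)] For every $\lambda>0$ and every ordered eigenbasis of $M_\lambda$,
\[
\opnorm{\Pi_m^\lambda-\Pstar}\le\fnorm{\Pi_m^\lambda-\Pstar}\le\kappa/\lambda .
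\]
In particular, $\Pi_m^\lambda\to\Pstar$ as $\lambda\to\infty$.
\item[(iii)] For $\lambda>\lambda_0:=\sqrt2\,\kappa$, the subspace
$\spn(w_1^\lambda,\dots,w_m^\lambda)$ does not depend on the choice of ordered
eigenbasis.
\end{enumerate}
\end{theorem}

All three parts come from Lemma~\ref{lem:exchange}: every $\eps$-optimal subspace of
dimension $d\ge m$ contains a subspace within distance $2\eps\fnorm{\bS}/\gamma$ of
$\Sstar$. Part~(i) is the case $d=k$, $\eps=0$, and part~(ii) is the case $d=m$,
$\eps>0$. For part~(iii), a tie would produce two optimizers at distance $\sqrt2$,
which cannot both be close to $\Sstar$. Thm.~\ref{thm:extended} adds the limits of
the individual directions and eigenvalues. Table~\ref{tab:tools} compares the two
proofs.

\begin{table}[ht]
\centering\small
\caption{\textbf{What each assertion rests on.} Both proofs use the spectral
theorem and the fact that PCA maximizes a trace (Lemma~\ref{lem:pca}). Both pass to
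subsequences for the last row.}
\label{tab:tools}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Assertion & Proof in \cite{seiter} & Proof here\\
\midrule
Containment & description of all Ky Fan maximizers & exchange with $\eps=0$\\
Convergence & Weyl, Davis--Kahan, principal angles & exchange with $\eps>0$\\
Uniqueness & Weyl at two indices & the same bound, used twice\\
Directions & block elimination, Weyl, bound on an inverse & identity \eqref{eq:test}\\
\bottomrule
\end{tabular}
\end{table}

\section{Reconstruction under covariance inflation}\label{sec:robust}

The second guarantee of Seiter et al.\ concerns the reconstruction error
$\mathcal R(W;\Sigma'):=\frac1E\sum_e\Tr\bigl(\Sigma_e'(I-\Pi_W)\bigr)$ on a tuple
$\Sigma'=(\Sigma_e')_e$ of test covariances. Let $\mathcal C_\lambda$ consist of the
tuples with $\Sigma_e\preceq\Sigma_e'\preceq\Sigma_e+2E\lambda\Pi_k^{(e)}$ for
all $e$.

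\begin{theorem}[{Minimax property \cite[Thm.~4.1]{seiter}}]\label{thm:minimax}
\textup{(i)} For $0\le\lambda<\infty$, the \APCA{\lambda} solutions are exactly the
minimizers over $\Ok$ of $\max_{\Sigma'\in\mathcal C_\lambda}\mathcal R(W;\Sigma')$.
\textup{(ii)} The \APCA{\infty} solutions are exactly the minimizers of
$\mathcal R(W;(\Sigma_e)_e)$ among the minimizers of $J$.
\end{theorem}

The original proof of this result is already elementary.
Appx.~\ref{app:minimax} condenses it, and we claim no new idea there.

\section{Discussion}

Containment, convergence and uniqueness for Anchor PCA all follow from comparing an
optimizer with one competitor. Once the loss is written as $L_\eps$, the domain-wise
projectors enter only through \eqref{eq:gap}, so the proof also applies to unequal
positive domain weights. Like the theorem itself, the argument concerns population
covariances. We do not revisit the finite-sample estimators of~\cite{seiter}.

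\appendix

\section{Further related work}\label{app:related}

The only earlier proof of the recovery theorem that we know of is the one
in~\cite{seiter}. Two bodies of general theory cover parts of it. The proofs in
Appx.~\ref{app:proofs} borrow ideas from both, but invoke none of their results.

\paragraph{Variational arguments.}
The closest work is that of Vu and Lei \cite[Lemma~4.2 and Cor.~4.1]{vulei}. They
prove a curvature lemma for the trace and combine it with optimality and
Cauchy--Schwarz to obtain a Frobenius-norm $\sin\Theta$ bound. The case $d=m$ of
Lemma~\ref{lem:exchange} is an instance of their argument. Here no curvature lemma
is needed, because $\Sstar$ is a kernel and \eqref{eq:gap} takes its place. Their
bound compares subspaces of equal dimension and requires an eigengap at that
dimension, whereas Thm.~\ref{thm:main}~(i) compares dimensions $m$ and $k$, and $\bP$
need not have a gap at $k$. What we add is the exchange that treats all $d\ge m$
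together, and the deduction of uniqueness from the distance bound. The dimension
count in the exchange is familiar from the Courant--Fischer theorem.

\paragraph{Perturbation theory.}
Since $M_\lambda/(2E\lambda)=\bP+\eps\bS$, the qualitative content of
Thm.~\ref{thm:main}~(ii)--(iii) is a case of the continuity of eigenvalues and
spectral projectors \cite[Ch.~II]{kato}. Likewise, Thm.~\ref{thm:extended}~(ii) is a
case of first-order degenerate perturbation theory; see \cite[Lemma~2.4]{ls},
\cite[Thm.~4.2]{sendov} and \cite[Lemma~1.35]{btua}. Quoting these results would
only move the work elsewhere. We do use the classical device of testing the
eigenvalue equation against the unperturbed eigenspace, which gives
\eqref{eq:test}. Limits of convergent sequences of eigenbases also appear in
\cite{ls,seiter,sendov}.

\section{Further details on the constants}\label{app:details}

The statement of \cite[Thm.~3.1]{seiter} has no constants. With
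$\kappa':=\opnorm{\bS}/(2E\gamma)$, its proof gives uniqueness and the operator-norm
bound $\kappa'/(\lambda-\kappa')$ for $\lambda>2\kappa'$. Exchanging one vector
instead of $m$ improves both constants, so the simpler method loses nothing. This
appendix is not used elsewhere.

\begin{proposition}[Operator-norm constants]\label{prop:op}
For all $\lambda>0$ and every ordered eigenbasis,
$\opnorm{\Pi_m^\lambda-\Pstar}\le\kappa'/\lambda$. The projector $\Pi_m^\lambda$ is
unique for $\lambda>\kappa'$.
\end{proposition}

\begin{proof}
Assume $m\ge1$, and put $P:=\Pi_m^\lambda$, $\cU:=\Imop(P)$ and
$\eps:=1/(2E\lambda)$. We use the standard identity
$\opnorm{P-Q}=\opnorm{(I-P)Q}$ for projectors of equal rank
\cite[Prop.~2.1]{vulei}. Let $c$ be the smallest singular value of the map
$P:\Sstar\to\cU$, whose adjoint is $\Pstar:\cU\to\Sstar$. Then
$\delta:=\opnorm{P-\Pstar}=\sqrt{1-c^2}$, and there are unit vectors $s\in\Sstar$ and
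$v\in\cU$ with $Ps=cv$ and $\Pstar v=cs$.

The vector $s$ is orthogonal to $\cU\cap v^\perp$, so we may exchange $v$ for $s$.
As $\cU$ is $\eps$-optimal (Lemma~\ref{lem:pca}), \eqref{eq:gap} gives
\[
\gamma\delta^2\le v^\top Dv\le\eps\Tr\bigl(\bS(vv^\top-ss^\top)\bigr)
\le\eps\opnorm{\bS}\,\delta .
\]
The last step holds because $\bS\succeq0$ and the eigenvalues of $vv^\top-ss^\top$
are $\delta,-\delta,0,\dots,0$: this matrix has rank at most two, trace zero and
squared Frobenius norm $2\delta^2$. Hence $\delta\le\kappa'/\lambda$.

If $\theta_m^\lambda=\theta_{m+1}^\lambda$, choose a unit vector in $\Sstar$
orthogonal to $w_1^\lambda,\dots,w_{m-1}^\lambda$, and rotate the pair
$w_m^\lambda,w_{m+1}^\lambda$ until $w_m^\lambda$ is orthogonal to it too. This
ordered eigenbasis has $\delta=1$, so $\lambda\le\kappa'$.
\end{proof}

\begin{remark}[Sharpness]
Take $E=k=2$, $\Sigma_1=\diag(a,2,0)$ and $\Sigma_2=\diag(a,0,2)$ with $0<a<1$. Then
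$m=1$, $\kappa'=1/2$ and $M_\lambda=\diag(a+4\lambda,1+2\lambda,1+2\lambda)$.
Uniqueness fails for $\lambda\le(1-a)\kappa'$, so no smaller multiple of $\kappa'$ is
a valid threshold in general.
\end{remark}

\section{Proofs}\label{app:proofs}

\subsection{Two intermediate results}

The first lemma is the usual variational property of PCA~\cite{fan}. We include its
one-line proof.

\begin{lemma}[Leading eigenvectors are optimal]\label{lem:pca}
For $\lambda>0$ and $1\le d\le p$, the subspace
$\spn(w_1^\lambda,\dots,w_d^\lambda)$ is $\eps$-optimal with $\eps=1/(2E\lambda)$.
\end{lemma}

\begin{proof}
If $\dim\cU=d$, then $L_\eps(\cU)=d-\eps\Tr(M_\lambda\Pi_{\cU})$ and
\[
\Tr(M_\lambda\Pi_{\cU})-d\,\theta_d^\lambda
=\sum_{i=1}^p(\theta_i^\lambda-\theta_d^\lambda)\,\|\Pi_{\cU}w_i^\lambda\|_2^2
\le\sum_{i=1}^d(\theta_i^\lambda-\theta_d^\lambda),
\]
with equality for $\cU=\spn(w_1^\lambda,\dots,w_d^\lambda)$.
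\end{proof}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\eps\ge0$. Every $\eps$-optimal subspace $\cU$ of dimension $d\ge m$ contains an
$m$-dimensional subspace $\cV$ with
$\fnorm{\Pi_{\cV}-\Pstar}\le2\eps\fnorm{\bS}/\gamma$.
\end{lemma}

\begin{proof}
Since $\dim(\cU\cap\Sstar^\perp)\ge d-m$, we can write $\cU=\cK\oplus\cV$ with
$\cK\perp\Sstar$ and $\dim\cV=m$. The competitor $\cK\oplus\Sstar$ also has
dimension $d$. As $L_\eps$ is additive over orthogonal sums, optimality gives
$L_\eps(\cV)\le L_\eps(\Sstar)=-\eps\Tr(\bS\Pstar)$. With
$\delta:=\fnorm{\Pi_{\cV}-\Pstar}$, we obtain
\[
\frac\gamma2\,\delta^2
=\gamma\Tr\bigl((I-\Pstar)\Pi_{\cV}\bigr)
\le\Tr(D\Pi_{\cV})
\le\eps\Tr\bigl(\bS(\Pi_{\cV}-\Pstar)\bigr)
\le\eps\fnorm{\bS}\,\delta
\]
from \eqref{eq:dist}, \eqref{eq:gap}, optimality and Cauchy--Schwarz, in this order.
Hence $\delta\le2\eps\fnorm{\bS}/\gamma$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}

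There is nothing to prove if $m=0$, so let $m\ge1$.

\smallskip\noindent
\textbf{Part (i): containment.}
The subspace $\Imop(W)$ is $0$-optimal by \eqref{eq:penalty}.
Lemma~\ref{lem:exchange} with $\eps=0$ gives $\Sstar=\cV\subseteq\Imop(W)$.

\smallskip\noindent
\textbf{Part (ii): convergence.}
By Lemma~\ref{lem:pca}, we may apply Lemma~\ref{lem:exchange} to
$\cU=\Imop(\Pi_m^\lambda)$ with $\eps=1/(2E\lambda)$. Here $\cV=\cU$, and the bound
equals $\kappa/\lambda$.

\smallskip\noindent
\textbf{Part (iii): uniqueness.}
If $\theta_m^\lambda=\theta_{m+1}^\lambda$, swapping $w_m^\lambda$ and
$w_{m+1}^\lambda$ gives a second ordered eigenbasis. The two resulting projectors
are at Frobenius distance $\sqrt2$ and both satisfy~(ii), so
$\sqrt2\le2\kappa/\lambda$. For $\lambda>\sqrt2\,\kappa$ we therefore have
$\theta_m^\lambda>\theta_{m+1}^\lambda$. The span in question is then the sum of all
eigenspaces of $M_\lambda$ with eigenvalue at least $\theta_m^\lambda$, and hence
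unique.\qed

\subsection{Extension to individual directions}

Let $m\ge1$, and let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $\Pstar\bS\Pstar$
on $\Sstar$. Call an orthonormal basis $s_1,\dots,s_m$ of $\Sstar$ \emph{principal}
if the matrix $(s_i^\top\bS s_j)_{i,j}$ is diagonal with nonincreasing diagonal
entries. These entries are then $\mu_1,\dots,\mu_m$. If they are distinct, the
principal basis is unique up to signs. Together with Thm.~\ref{thm:main}, the next
result gives all of \cite[Thm.~C.8]{seiter}. For the eigenvalue limits, it does not
need the simple spectrum assumed there.

\begin{theorem}[Thm.~\ref{thm:main}, direction-level version]\label{thm:extended}
\leavevmode
\begin{enumerate}
\item[(i)] If $W=(u_1,\dots,u_k)$ is an ordered \APCA{\infty} solution, then
$u_1,\dots,u_m$ is a principal basis of $\Sstar$.
\item[(ii)] As $\lambda\to\infty$, every accumulation point of
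$(w_1^\lambda,\dots,w_m^\lambda)$ is a principal basis of $\Sstar$, and
$\eta_i^\lambda:=\theta_i^\lambda-2E\lambda\to\mu_i$ for all $i\le m$.
\end{enumerate}
In particular, suppose that $\mu_1>\dots>\mu_m$ and that $s_1,\dots,s_m$ is a
principal basis. Then $u_i=\pm s_i$, and $w_i^\lambda\to s_i$ once the signs are
chosen so that $s_i^\top w_i^\lambda\ge0$.
\end{theorem}

\begin{proof}
\textbf{Part (i).}
By \S\ref{sec:bases}, $W^\top DW$ is diagonal with nonnegative, nondecreasing
diagonal entries. Its kernel is $\{x:Wx\in\Sstar\}$, which has dimension $m$ by
Thm.~\ref{thm:main}~(i). So exactly the first $m$ diagonal entries vanish. Thus
$u_1,\dots,u_m$ lie in $\Sstar$ and form the first block, and the ordering within
that block makes them principal.

\smallskip\noindent
\textbf{Part (ii).}
The eigenvalue equation reads
$(\bS-2E\lambda D)w_i^\lambda=\eta_i^\lambda w_i^\lambda$. Testing it against
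$\Sstar=\ker D$ removes the large term:
\begin{equation}\label{eq:test}
s^\top\bS w_i^\lambda=\eta_i^\lambda\,s^\top w_i^\lambda
\qquad\text{for all }s\in\Sstar .
\end{equation}
Suppose that $w_i^\lambda\to z_i$ for all $i\le m$ along some sequence
$\lambda\to\infty$. By Thm.~\ref{thm:main}~(ii), the $z_i$ form an orthonormal basis
of $\Sstar$. Since $z_i^\top w_i^\lambda\to1$, taking $s=z_i$ in \eqref{eq:test}
shows that $\eta_i^\lambda\to z_i^\top\bS z_i$. Taking $s=z_j$ with $j\ne i$ then
shows that $z_j^\top\bS z_i=0$. The order $\eta_1^\lambda\ge\dots\ge\eta_m^\lambda$
persists in the limit. Hence $z_1,\dots,z_m$ is principal, and
$\eta_i^\lambda\to\mu_i$ along the sequence. Under the final hypothesis of the
theorem and its sign convention, $z_i=s_i$.

By compactness of the unit sphere, every sequence $\lambda\to\infty$ has a
subsequence of this kind. The asserted limits follow.
\end{proof}

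\subsection{Proof of Thm.~\ref{thm:minimax}}\label{app:minimax}

The quantity $\Tr\bigl(\Sigma_e'(I-\Pi_W)\bigr)$ is the sum of $x^\top\Sigma_e'x$ over
an orthonormal basis of $\Imop(W)^\perp$, so it is monotone in $\Sigma_e'$. The
maximum over $\mathcal C_\lambda$ is therefore attained at
$\Sigma_e'=\Sigma_e+2E\lambda\Pi_k^{(e)}$. These matrices average to $M_\lambda$, so
\[
\max_{\Sigma'\in\mathcal C_\lambda}\mathcal R(W;\Sigma')
=\Tr(M_\lambda)-\Tr(M_\lambda\Pi_W).
\]
Part~(i) now follows from \eqref{eq:penalty}. At $\lambda=0$ the display reads
$\mathcal R(W;(\Sigma_e)_e)=\Tr(\bS)-\Tr(W^\top\bS W)$, which turns part~(ii) into
Defn.~\ref{def:apca}.\qed

\end{document}
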